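# The Delay–Throughput Tradeoff of Backoff Functions without the Decoupling Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Zhang showed that a backoff function cannot provide both finite delay moments and a throughput that stays positive as the network grows. Their analysis assumes that every transmission collides with the same probability, independently of the past. This paper removes that assumption and quantifies the tradeoff. We study the exact steady state of $N\ge2$ saturated nodes with no retry limit and contention windows $2\le W_0\le W_1\le\cdots$. For every such sequence, we determine the logarithm of the delay tail up to constant factors. All delay moments are finite if and only if the windows grow subexponentially. When $W_{k+1}/W_k$ converges, the throughput vanishes as $N\to\infty$ in exactly this case. For polynomial backoff of degree $b$, the throughput is $\Theta(N^{-1/b}(\ln N)^{1+1/b})$ and the delay tail is $\exp(-\Theta(x^{1/(b+1)}))$. These exponents are optimal: any nondecreasing window sequence with a delay tail this light has throughput at most $N^{-1/b+o(1)}$ along an infinite sequence of network sizes. A steady state is proved to exist for subexponential windows and is assumed otherwise.

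## I. Introduction

Random access networks such as IEEE 802.11 resolve collisions by backoff. After its $k$th collision, a packet waits for a random time drawn from a window of size $W_k=g(k)W_0$. Common choices are exponential backoff (EB), with $g(k)=r^k$, sub-exponential backoff (SEB), with $g(k)=r^{k^a}$ and $0<a<1$, and polynomial backoff (PB), with $g(k)=1+k^b$.

Most of what is known about these schemes comes from Bianchi's decoupling approximation [2], which gives all transmissions a common collision probability. Under this approximation, EB keeps a positive throughput as the network grows [3], but its delay has a power law tail [4], [5]. Bi and Zhang [1] extended both facts to general $g$. They found that growth slower than every exponential makes all delay moments finite and drives the throughput to zero. Sun and Dai [6] studied a related tradeoff, also in a fixed point model.

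Three questions remain.

- **Q1:** What is the delay tail in the actual network, where collisions are correlated?
- **Q2:** Does the tradeoff hold in that network, or is it a product of the approximation?
- **Q3:** How much throughput does a given delay tail cost, and which backoff function pays the least?

For Q1, the closest exact work we know is that of Barletta and Borgonovo [7]. They classify the recurrence of saturated slotted Aloha with memoryless EB, and do not treat general backoff functions.

For Q2, the mean field limits that justify decoupling [8]–[10] scale the attempt probabilities down with $N$. They do not cover a fixed backoff function with $N\to\infty$. Decoupling can also give wrong steady state predictions [10], [11]. The exact results of Håstad, Leighton and Rogoff [12] concern queues in which a new packet is sent at once, so that one node can capture the channel. The instability theorem of Goldberg and Lapinskas [13] concerns an infinite population with external arrivals.

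For Q3, [1] evaluates the finite-$N$ throughput of PB by simulation and proves no rate of decay.

Our contributions concern saturated networks with $W_0\ge2$ and no retry limit. None of them uses decoupling.

- **C1:** We determine the steady state delay tail of every nondecreasing window sequence, up to constants in the exponent. The result also corrects the claim in [1] that PB with $b\le1$ is light-tailed.
- **C2:** We bound the steady state throughput in terms of the local growth rate of the windows. This proves the tradeoff of [1] in the actual network whenever $W_{k+1}/W_k$ converges.
- **C3:** We find the exact order of the throughput of PB. We then prove that no nondecreasing window sequence with the same delay exponent has a better throughput exponent for all large $N$.

Section II gives the model and two basic estimates, and Section III summarizes the results. Sections IV and V treat delay and throughput, and Section VI concludes. The two longest proofs are in the appendices.

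## II. System Model and Preliminaries

### A. Backoff protocol operations

There are $N\ge2$ saturated nodes. The windows are integers $2\le W_0\le W_1\le\cdots$ that do not depend on $N$. On entering stage $k$, a node draws a counter $U_k$ uniformly from $\{1,\dots,W_k\}$ and transmits $U_k$ slots later. A lone transmitter succeeds, and its next packet is *born* in that slot, in stage 0. After a collision, every transmitter moves up one stage. This is the protocol of [1], with $U_k=B_k+1$.

Time is counted in slots. Giving idle, successful and collided slots different fixed lengths changes delay and throughput by bounded factors only.

At the start of a slot, the state of node $i$ consists of its stage $k_i$ and the number $m_i$ of slots left in its window. Given the past, the nodes transmit independently with probabilities $h_i=1/m_i\ge1/W_{k_i}$. We call $\Lambda=\sum_ih_i$ the *load*. The joint state is a countable Markov chain, and a *steady state* is any stationary distribution of this chain.

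We describe the windows by

$$V_k=\sum_{j=0}^kW_j,\qquad \nu(x)=\#\{k:V_k\le x\},\qquad \delta_k=\frac{W_k}{V_k}.\tag{1}$$

Thus $\delta_k$ is the local growth rate of $V_k$.

### B. Medium access delay and throughput

In steady state, let $S$ be the probability that a slot is successful, $I$ the probability that it is idle, and $G=E[\Lambda]$. We write $S_N$ to stress the network size. Let $J$ be the number of collisions of a typical packet. Its delay is $X=U_0+\dots+U_J\le V_J$.

Let $F_k$ be the mean number of entries into stage $k$ per slot. This is also the rate of attempts in stage $k$, and $F_0=S$. By Little's law, stage $k$ holds $F_k(W_k+1)/2$ nodes on average, and these numbers sum to $N$. Hence

$$F_k=S\,P(J\ge k),\qquad G=S\,E[J+1],\qquad N\le\sum_kF_kW_k=S\,E[V_J]\le2N.\tag{2}$$

### C. Two channel estimates

The following lemmas take the place of the fixed point equation. They hold in every state and for any number of nodes, including one.

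**Lemma 1:** Fix the state at slot $t$, with load $\Lambda$. Let $y$ and $\sigma$ be the probabilities that slot $t+1$ is idle and successful, respectively. Then

$$y\ge e^{-3\Lambda},\qquad \sigma\le5y\ln(1/y).\tag{3}$$

Consequently, by Jensen's inequality, every steady state satisfies

$$I\ge e^{-3G},\qquad S\le5I\ln(1/I).\tag{4}$$

*Proof:* Node $i$ is silent in both slots with probability $(1-2h_i)^+$. If it transmits in slot $t$, it draws a new counter and is silent in slot $t+1$ with probability at least $1/2$. Therefore

$$y\ge\prod_i\big[(1-2h_i)^++h_i/2\big].$$

Each $h_i$ is either 1 or at most $1/2$. In both cases the factor is at least $e^{-3h_i}$.

For the second bound, call a transmission *forced* if its probability is 1. Given the state at slot $t+1$, let $\iota$ be the probability that this slot is idle. An unforced node $i$ succeeds with probability $\iota h_i/(1-h_i)\le2\iota h_i$. These terms sum to at most $2\iota\ln(1/\iota)$. By concavity, unforced successes contribute at most $2y\ln(1/y)$ to $\sigma$.

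A node can be forced in slot $t+1$ only if $m_i=2$ at slot $t$. Suppose there are $n$ such nodes. For slot $t+1$ to be idle, all of them must transmit in slot $t$. So $y\le2^{-n}$.

Fix one of them, $i$, and condition on which other nodes transmit in slot $t$. Node $i$ waits or transmits with equal probability. If it transmits, no other node becomes more likely to transmit in slot $t+1$, because the only possible change is that a success turns into a collision. Node $i$ itself is then silent with probability at least $1/2$. Hence a forced success of $i$ has probability at most $2y$. Forced successes contribute at most $2ny\le3y\ln(1/y)$. ∎

**Lemma 2:** In a state with load $\Lambda$, put $n=2\lfloor1/(4\Lambda)\rfloor$ if $\Lambda\le1/4$, and $n=1$ otherwise. With probability at least $1/16$, more than $n/(2W_0)$ of the $n$ slots starting from the current one are busy. If $\Lambda<1$, the same holds with "successful" in place of "busy".

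*Proof:* If $\Lambda>1/4$, the slot is busy with probability at least $1-e^{-1/4}$. If also $\Lambda<1$, every $h_i\le1/2$, and the success probability is at least $\Lambda4^{-\Lambda}\ge1/16$.

If $\Lambda\le1/4$, put $\ell=n/2$, so that $1/8\le\ell\Lambda\le1/4$. Consider the event that some node transmits within $\ell$ slots and no other node transmits within $2\ell$ slots. Its probability is

$$\sum_i\ell h_i\prod_{j\ne i}(1-2\ell h_j)\ge\ell\Lambda(1-2\ell\Lambda)\ge\frac1{16}.$$

That node returns to stage 0 and then succeeds at least once every $W_0$ slots. This gives more than $\ell/W_0$ successes. ∎

## III. Main Results

The results below hold in every steady state.

- **Delay tail (Theorem 1):** For every window sequence, $-\ln P(X>x)=\Theta(\nu(x))$ as $x\to\infty$ with $N$ fixed.
- **Throughput stability (Theorem 2, Corollary 1):** If $\delta_k\to0$, then $S_N\to0$. If $\inf_k\delta_k>0$, then $S_N$ stays bounded away from zero as $N\to\infty$.
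- **Optimal cost (Theorems 3 and 4):** A delay tail of $\exp(-x^\alpha)$, with $0<\alpha<1$, forces $S_N\le N^{-\alpha/(1-\alpha)+o(1)}$ along an infinite sequence of $N$. PB attains both exponents.

For the three standard schemes, these results give the following table.

| Windows | $-\ln P(X>x)$ | $S_N$ |
|---|---|---|
| EB, $\Theta(r^k)$ | $\Theta(\ln x)$ | $\Theta(1)$ |
| SEB, $\Theta(r^{k^a})$ | $\Theta((\ln x)^{1/a})$ | $(\ln N)^{1-1/a}$, up to a factor $O(\ln\ln N)$ |
| PB, $\Theta(k^b)$ | $\Theta(x^{1/(b+1)})$ | $\Theta(N^{-1/b}(\ln N)^{1+1/b})$ |

Two limitations should be noted. First, we prove that a steady state exists only when $\ln W_k=o(k)$. For faster growth we assume it, as [1] does. Second, the decoupled stability theorem of [1] also covers irregular sequences with $\liminf\delta_k=0<\limsup\delta_k$. Our stability criterion does not classify these, although Theorems 1 and 4 apply to them.

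## IV. Analysis of the Tail of Medium Access Delay

**Theorem 1:** There are constants $c,C>0$, depending only on $N$ and $W_0$, such that in every steady state and for all large $x$,

$$e^{-C\nu(x)}\le P(X>x)\le e^{-c\nu(x)}.$$

If $\ln W_k=o(k)$, a steady state exists.

*Proof:* Let a tagged node enter stage $k$ in slot 0 and draw the counter $U$. Until it transmits, the other nodes evolve as a network of $N-1$ nodes that is independent of $U$. We call this the *reduced network*. The tagged attempt succeeds exactly when slot $U$ of the reduced network is idle.

*Upper bound.* By Lemma 1, each slot $u\ge2$ of the reduced network is idle with probability at least $e^{-3N}$. Also $P(U\ge2)\ge1/2$. So, whatever the past, the attempt succeeds with probability at least $\theta=e^{-3N}/2$. (A memoryless analogue of this step appears in [7].) Hence

$$F_{k+1}\le(1-\theta)F_k.\tag{5}$$

Since $X>x$ implies $J\ge\nu(x)$, the upper bound follows.

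*Existence.* Start all nodes in stage 0. A node in stage $k$ holds a packet that was born within the last $V_k$ slots and has collided $k$ times. At any time, this has probability at most $V_k(1-\theta)^k$. These bounds are summable when $\ln W_k=o(k)$. The time-averaged state distributions are therefore tight, and any limit point is stationary.

*Lower bound on the number of collisions.* Let $k\ge1$ and $W=W_k$. Call an entry of any node into a stage above $k$ a *high entry*. Put $\tau=0$ if there is a high entry in slot 0. Otherwise, let $\tau$ be the first slot with a high entry in the reduced network.

The tagged node collided with some other node in slot 0. If $\tau>0$, that node is in a stage at most $k$ at the start of each of the slots $1,\dots,\tau$. The reduced network thus has load at least $1/W$ in these slots.

Divide time, from slot 1, into consecutive epochs whose lengths are given by Lemma 2. Keep the epochs that start no later than $\min(\tau,W/2)$. Each has length at most $W/2$, so it ends by slot $W$. If $\tau>W/2$, the kept epochs cover at least $\lfloor W/2\rfloor\ge W/3$ slots. By Lemma 2, the expected number of busy slots among the first $W$ is at least $W\,P(\tau>W/2)/(96W_0)$.

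It follows that the tagged node collides, and so makes a high entry, with probability at least $P(\tau>W/2)/(96W_0)$. If $\tau\le W/2$, then $U>\tau$ with probability at least $1/2$, and the high entry in slot $\tau$ takes place in the full network. Together, the expected number of high entries in slots $0,\dots,U$ is at least $1/(96W_0)$.

Any slot lies in at most $N$ such visits to stage $k$, one per node. Comparing rates and using (5) gives

$$\frac{F_k}{96W_0}\le N\sum_{j>k}F_j\le\frac{NF_{k+1}}\theta.$$

Hence, with $p=\theta/(96NW_0)$,

$$F_{k+1}\ge pF_k\qquad(k\ge1).\tag{6}$$

Moreover $F_1>0$. Otherwise all nodes would always be in stage 0, and a node that has just succeeded would pick another node's next transmission slot with positive probability.

*Lower bound on the delay.* Put $a=\nu(x)$ and $R=\lceil2e(a+1)/p\rceil$. By (6), a packet that reaches stage $a\ge1$ reaches stage $a+R$ with probability at least $p^R$.

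Draw its counters $U_a,\dots,U_{a+R-1}$ in advance. Each dominates a uniform variable on $[0,W_a]$, and $x<V_a\le(a+1)W_a$. Their sum is therefore at most $x$ with probability at most $(a+1)^R/R!\le(p/2)^R$. Thus

$$P(X>x)\ge P(J\ge a)\big(p^R-(p/2)^R\big)\ge\tfrac12P(J\ge1)\,p^{a+R}.$$

Since $R=O(a)$, the proof is complete. ∎

**Remark 1:** By Theorem 1, all delay moments are finite if and only if $\nu(x)/\ln x\to\infty$. This is equivalent to $\ln W_k=o(k)$.

**Remark 2:** The delay is light-tailed if and only if $\nu(x)=\Omega(x)$, that is, if and only if the windows are bounded. So PB is heavy-tailed for every $b>0$. The light tail reported in [1] for $b\le1$ was based on numerical evidence. It also fails under decoupling, since the last step of our proof then applies with $p$ equal to the collision probability.

## V. Stability of Saturation Throughput

### A. Asymptotic throughput analysis

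In any state, a node in stage $k$ succeeds with probability $h_i\prod_{j\ne i}(1-h_j)$. This is at least $1/W_k$ times the probability that the slot is idle. Multiply by $W_k$, sum over the nodes and take expectations. Successes in stage $k$ occur at rate $S\,P(J=k)$, so

$$NI\le S\,E[W_J].\tag{7}$$

By (2), $N$ is comparable to $S\,E[V_J]$. Idle slots must therefore be rare when $W_J$ is small relative to $V_J$. By (4), successes are then rare too.

### B. Condition of stable throughput

**Theorem 2:**

(a) Let $\Delta_N=\sup\{\delta_k:V_k\ge N\}$. Every steady state satisfies

$$S_N\le20\,\Delta_N\ln(e/\Delta_N).$$

(b) Suppose that $\ln W_k/\ln k\to\infty$. There is $c>0$, depending only on the windows, such that for all large $N$ every steady state satisfies

$$S_N\ge c\,\min\{\delta_k:V_k\le N^2\}.$$

*Proof:* Let $k$ be the first stage with $V_k\ge N$. Then

$$\Delta_N\ge\frac{W_k}{N+W_k}\ge\frac{\min(W_k,N)}{2N}.$$

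If $J<k$, then $W_J\le\min(W_k,N)\le2N\Delta_N$. If $J\ge k$, then $W_J\le\Delta_NV_J$. By (2) and $S\le1$, we get $S\,E[W_J]\le4N\Delta_N$. So (7) gives $I\le4\Delta_N$.

Part (a) is trivial if $4\Delta_N>1$. Otherwise it follows from (4), because $x\ln(e/x)$ increases on $(0,1]$. Part (b) is proved in Appendix A. ∎

**Corollary 1:** Suppose that $W_{k+1}/W_k\to\gamma\in[1,\infty]$.

- If $\gamma=1$, a steady state exists for every $N$, all delay moments are finite, and $S_N\to0$.
- If $\gamma>1$, every steady state has an infinite delay moment, and $S_N\ge c>0$ for all large $N$.

*Proof:* If $\gamma=1$, then $\ln W_k=o(k)$ and $\delta_k\to0$. If $\gamma>1$, then $\ln W_k=\Omega(k)$ and $\inf_k\delta_k>0$. Apply Theorems 1 and 2. ∎

**Remark 3:** For SEB, $\delta_k=\Theta(k^{a-1})$, and Theorem 2 gives the entry in the table.

**Remark 4:** The loss of throughput can be arbitrarily slow. Take $W_k=\lceil2\exp(\varepsilon_1+\dots+\varepsilon_k)\rceil$, where $\varepsilon_k$ decreases to zero and $\varepsilon_k\ge k^{-1/2}$. Then $\gamma=1$ and $\delta_k=\Omega(\varepsilon_k)$. All delay moments are finite, and yet $S_N=\Omega(\varepsilon_{N^2})$.

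### C. Throughput and optimality of PB

**Theorem 3:** If $W_k=\Theta(k^b)$ with $b>0$, then uniformly over steady states,

$$S_N=\Theta\big(N^{-1/b}(\ln N)^{1+1/b}\big).$$

*Proof:* Here $C$ denotes constants that depend only on the windows. Put $u=(S/N)^{1/(b+1)}$, which tends to zero. Since $V_k=\Theta((k+1)^{b+1})$, (2) gives $E[(J+1)^{b+1}]\le Cu^{-(b+1)}$. By Jensen's inequality, $E[W_J]\le Cu^{-b}$ and $E[J+1]\le C/u$. Then (7) and (2) yield

$$I\le Cu,\qquad G\le CNu^b.$$

For large $N$, the two inequalities in (4) now give

$$Nu^{b+1}=S\le Cu\ln(1/u),\qquad CNu^b\ge3G\ge\ln\frac1{Cu}.$$

So $Nu^b=\Theta(\ln(1/u))$. Taking logarithms shows that $\ln(1/u)\sim(\ln N)/b$, and therefore $u^b=\Theta((\ln N)/N)$. Substituting into $S=Nu^{b+1}$ completes the proof. ∎

The next theorem makes no regularity assumption on the windows.

**Theorem 4:** Let $0<\alpha<1$. Suppose that, for at least one network size, a steady state satisfies $P(X>x)\le\exp(-x^{\alpha-o(1)})$. Then along an infinite sequence of $N$, every steady state satisfies

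$$S_N\le N^{-\alpha/(1-\alpha)+o(1)}.$$

*Proof:* See Appendix B. ∎

By Theorems 1 and 3, PB with $b=(1-\alpha)/\alpha$ attains both exponents. The bound is therefore sharp.

## VI. Conclusions

For saturated networks in steady state with $W_0\ge2$ and no retry limit, the conflict between finite delay moments and stable throughput holds without decoupling whenever $W_{k+1}/W_k$ converges. Polynomial backoff has the best throughput exponent that can be guaranteed for a given Weibull delay exponent. It remains open whether $S_N\to0$ for every irregular subexponential window sequence.

## Appendix A: Proof of Theorem 2(b)

We show that a very low throughput would let large groups of packets survive for a long time. These groups would eventually contain more than $N$ packets. The bookkeeping uses a dyadic stopping argument of the kind standard in harmonic analysis.

We extend the steady state to all integer times. The maximal ergodic inequality [14] states that a stationary sequence $f_t\ge0$ satisfies

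$$P\Big(\sup_{n\ge1}\frac1n\sum_{t=0}^{n-1}f_t>\varepsilon\Big)\le\frac{E[f_0]}\varepsilon.\tag{8}$$

### A. Few successes imply few chances to succeed

Let $q_t=\max_i\prod_{j\ne i}(1-h_j)$ at slot $t$. We claim that

$$P(\Lambda<1)\le32W_0S,\qquad E[q_t]\le33W_0S.\tag{9}$$

The first bound follows from Lemma 2 and (8), applied to the indicator of a success with $\varepsilon=1/(2W_0)$.

For the second, let node $i$ attain the maximum. The success probability is at least $q_t[h_i+(1-h_i)(\Lambda-h_i)]$, which is at least $q_t/2$ when $\Lambda\ge1$. So $E[q_t]\le2S+P(\Lambda<1)$.

### B. Groups of packets

Let $H=\lfloor2\log_2N\rfloor$ and $\delta=\min\{\delta_k:V_k\le N^2\}$. For $j\le H$, partition time into nested dyadic intervals of length $2^j$, said to be of *level* $j$. Shift the whole grid by an independent uniform amount modulo $2^H$. For an interval $D$, let $D^*$ be the union of $D$ and the next interval of its level. Note that $D'\subset D$ implies $(D')^*\subset D^*$.

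Let $\mathcal B_j=\{k:2^{j-1}<V_k\le2^j\}$. If this set is nonempty, let $a$ be its first stage and put $R_j=2^j/W_a$. Otherwise put $R_j=0$. Since $2^j<2V_a\le2(a+1)W_a$, we have

$$R_j\le2/\delta,\qquad R_j\le2\nu(2^j),\qquad|\mathcal B_j|\le\nu(2^j).$$

The growth assumption gives $\nu(2^j)=2^{o(j)}$.

For $D$ of level $j$, consider the packets born in $D$. There are at most $2^j$ of them.

- $Z(D)$ is the number that reach stage $\nu(2^{j-1})$.
- $Y(D)$ is the number that succeed in a stage of $\mathcal B_j$.
- $\Lambda_t^D$ is the load, at slot $t$, of those that are in a stage of $\mathcal B_j$. It vanishes outside $D^*$.

If $D$ has halves $D_1$ and $D_2$, then

$$Z(D)=\sum_{i=1}^2\big(Z(D_i)-Y(D_i)\big).\tag{10}$$

**Lemma 3:** Put $\xi_t^D=(\Lambda_t^D-eR_j2^{-j}Z(D))^+$. There is a random variable $\eta(D)\ge\sum_{t\in D^*}\xi_t^D$ such that

$$Y(D)\le eR_j2^{-j}Z(D)\sum_{t\in D^*}q_t+\eta(D),\tag{11}$$

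and $E[\eta(D)]\le2^{j/2+o(j)}$ uniformly in $N$.

*Proof:* We may assume that $\mathcal B_j$ is nonempty. Write $w=W_a$. Attach to each slot $s\in D$ an independent sequence of counters, to be used by the packet born at $s$ if there is one.

Suppose this packet enters stage $a$ in slot $a_s$. Let $\tilde h_s(t)$ be the transmission probability that it would have at slot $t$ if it collided in every stage of $\mathcal B_j$. Set $\tilde h_s(t)=0$ outside these stages, and also if the packet never enters stage $a$. Then $\Lambda_t^D\le\sum_s\tilde h_s(t)$.

Given $a_s$, the mean of $\tilde h_s(t)$ is the probability that this schedule has an attempt at $t$. This is at most $1/w$ times the expected number of its windows that contain $t$. After the first such window, $n$ further ones require $n$ consecutive counters whose sum is less than the size of that window. This has probability at most $1/n!$. The mean is therefore at most $e/w=eR_j2^{-j}$.

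The centered variables $\tilde h_s(t)-E[\tilde h_s(t)\mid a_s]$ are orthogonal for different $s$. Indeed, on the event $a_s\le a_{s'}<\infty$, both entry times and $\tilde h_s(t)$ are determined without the counters of $s'$ in $\mathcal B_j$. Averaging over those counters gives zero. The event $a_{s'}<a_s<\infty$ is handled in the same way. Hence

$$\sum_tE[(\xi_t^D)^2]\le\sum_{s,t}E[\tilde h_s(t)^2]\le2^j\sum_{k\in\mathcal B_j}\sum_{m=1}^{W_k}\frac m{W_k}\cdot\frac1{m^2}\le R_j|\mathcal B_j|(1+j).$$

By the Cauchy–Schwarz inequality, $E[\sum_{t\in D^*}\xi_t^D]\le2^{j/2+o(j)}$.

Finally, given the past, a success counted by $Y(D)$ occurs in slot $t$ with probability at most $q_t\Lambda_t^D$. So $Y(D)\le\sum_{t\in D^*}q_t\Lambda_t^D+M$, where $M$ is a sum of martingale differences with $E[M^2]\le E[Y(D)]\le2^j$. Take $\eta(D)=|M|+\sum_{t\in D^*}\xi_t^D$. ∎

Fix $j_0$, depending only on the windows, so that $E[\eta(D)]\le2^{0.6j}$ for all $j\ge j_0$ and

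$$\sum_{j\ge j_0}2eR_j2^{-0.1j}\le\frac14,\qquad\sum_{j\ge j_0}2^{-0.3j}\le\frac1{100}.$$

From now on, we use only the levels $j_0,\dots,H$. Suppose, for a contradiction, that $S\le c\delta$, where $c$ is a small constant and $N$ is large.

### C. Large groups are common

Call $D$ *large* if $Z(D)\ge2^{0.9j}$. Call a slot *good* if the average of $q_t$ over every interval of slots containing it is at most $\varepsilon=\delta/200$. Applying (8) in both time directions and using (9), a slot fails to be good with probability at most $13200\,W_0c$.

A slot lies in $D^*$ for two intervals $D$ of each level. If none of these intervals is large, the load in the slot is at most $1/4+\Gamma$, where $\Gamma$ is the sum of three terms.

1. The load of the stages below $\nu(2^{j_0-1})$. Its mean is at most $\nu(2^{j_0})S$.
2. The load of the stages from $k=\nu(2^H)$ on. By (2), its mean is at most $2N/W_k\le2N(k+1)2^{-H}=o(1)$.
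3. The variables $\xi_t^D$. Because the grid is shifted uniformly, their total mean is at most $\sum_{j\ge j_0}2^{-j}2^{0.6j}\le1/100$.

By (9), $\Lambda\ge1$ except with probability $32W_0c$. Now apply Markov's inequality to $\Gamma$. For small $c$ and large $N$, with probability at least $1/2$, a given slot is good and lies in $D^*$ for some large $D$.

Call $D$ a *seed* if it is large and $D^*$ contains a good slot. The maximal seeds are disjoint, and their sets $D^*$ cover a given slot with probability at least $1/2$. Since $|D^*|=2|D|$, the seeds themselves cover it with probability at least $1/4$.

Let $\mu(D)$ be the fraction of $D$ covered by seeds contained in $D$. We have shown that $E[\mu(D)]\ge1/4$ at level $H$.

### D. Large groups keep growing

If $\mu(D)>0$, then $D^*$ contains a good slot, so $\sum_{t\in D^*}q_t\le2^{j+1}\varepsilon$. Also $2e\varepsilon R_j\le e/50<1-2^{-0.1}$. Thus (11) gives

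$$Z(D)-Y(D)\ge2^{-0.1}Z(D)-\eta(D).\tag{12}$$

Define $d(D)=(\mu(D)-2^{-0.9j}Z(D))^+$. This vanishes for every seed and for every interval of level $j_0$.

Let $D$ be an interval of level $j+1$ that is not a seed, with halves $D_1$ and $D_2$. Then $\mu(D)=(\mu(D_1)+\mu(D_2))/2$. In (10), use (12) for each half with $\mu(D_i)>0$, and use $Z-Y\ge0$ for any other half. This gives

$$d(D)\le\sum_{i=1}^2\Big(\tfrac12d(D_i)+2^{-0.9(j+1)}\eta(D_i)\Big).$$

So $E[d(D)]$ increases by at most $2\cdot2^{-0.3j}$ from level $j$ to level $j+1$. At level $H$, it follows that $E[d(D)]\le1/50$, and therefore

$$E[Z(D)]\ge2^{0.9H}/5=\Omega(N^{1.8}).$$

On the other hand, $E[Z(D)]=2^HF_k$ with $k=\nu(2^{H-1})$. Since $F_j$ is nonincreasing in $j$, (2) gives $F_kV_k\le2N$. As $V_k>2^{H-1}$, we get $E[Z(D)]\le4N$. This is a contradiction for large $N$. ∎

## Appendix B: Proof of Theorem 4

We first prove two lemmas. In both, $\kappa\ge2$ is a stage with $W_\kappa\ge N$, and the implied constants are absolute.

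**Lemma 4:** In steady state, $G=O(\ln V_\kappa)$.

*Proof:* Let $\lambda=\sum_i1/W_{k_i}$. Then $\lambda\le\Lambda\le N$, and $E[\lambda]\ge G/2$ by Little's law. The quantity $\lambda$ increases only at a success, and then by less than 1. After $V_\kappa$ slots without a success, all nodes are beyond stage $\kappa$, and $\lambda\le1$.

Let $x=2\ln V_\kappa\ge1$. If $\lambda>x+1$, one of the preceding $V_\kappa$ slots was a success with load above $x$. A slot with load $\Lambda$ is successful with probability at most $\Lambda e^{1-\Lambda}$. Since $N\le V_\kappa$,

$$E[\lambda]\le x+1+NV_\kappa xe^{1-x}=O(x).\qquad∎$$

**Lemma 5:** There is an integer $R=O(\kappa\ln\kappa)$ such that $F_{k+R}\le F_k/2$ whenever $k\ge\kappa$ and $W_{k+R}\le2W_k$.

*Proof:* Let a packet enter stage $k$ in slot 0, and put $w=W_k\ge N$. Let $\tau$ be the slot in which it succeeds or enters stage $k+R$, and let $p$ be the probability of the latter outcome. Then $L=E[\tau]\ge pRw/2$.

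Write $y_t$, $\sigma_t$ and $\Lambda_t$ for the quantities of Lemma 1 at slot $t$. In each slot up to $\tau$, the packet succeeds with at least $1/(2w)$ times the idle probability. The expected number of idle slots up to $\tau$ is therefore at most $2w$, and

$$E\sum_{t=1}^\tau y_t\le2w+1\le3w.$$

Next we count the attempts in slots $1,\dots,\tau$. Each packet makes at most $\kappa$ attempts below stage $\kappa$. The expected number of packets involved is at most $N+1+E\sum_{t\le\tau}\sigma_t$.

Consider the counters $U$ that one node draws in these slots for stages at least $\kappa$. The values $\min(U,N)$ have conditional mean at least $N/2$, and their sum is at most $\tau+N$. So the expected number of these counters is at most $2(L+N)/N$. Adding one initial counter per node, the expected total number of attempts in stages at least $\kappa$ is at most $2L+3N$. Hence

$$E\sum_{t=1}^\tau(\Lambda_t-\kappa\sigma_t)\le2L+5\kappa w.$$

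By (3), $\Lambda_t+4e^{12}y_t\ge4$. By (3) and the inequality $\ln z\le z$, we also have $\kappa\sigma_t\le1+5\kappa\ln(5\kappa)\,y_t$. With $A=4e^{12}+5\kappa\ln(5\kappa)$, it follows that

$$3\le\Lambda_t-\kappa\sigma_t+Ay_t.$$

Summing up to $\tau$ gives $3L\le2L+(5\kappa+3A)w$. Thus $p\le1/2$ for $R=\lceil4(5\kappa+3A)\rceil$. ∎

*Proof of Theorem 4:* By Theorem 1, the tail assumption implies $\nu(x)\ge x^{\alpha-o(1)}$. Hence $V_k\le k^{1/\alpha+o(1)}$. Since $W_k\le V_{2k}/k$,

$$\beta:=\limsup_{k\to\infty}\frac{\ln W_k}{\ln k}\le\frac{1-\alpha}\alpha.$$

*Case $\beta>0$.* Let $\kappa\to\infty$ along a sequence with $W_\kappa=\kappa^{\beta+o(1)}$, and take $N=W_\kappa$. Lemma 4 gives $G=O(\ln\kappa)$. By (7) and (4),

$$E[W_J]\ge\frac{NI}S\ge\frac N{5\ln(1/I)}\ge\frac N{15G}\ge\kappa^{\beta-o(1)}.\tag{13}$$

Consider the first $n$ consecutive runs of $R$ stages after $\kappa$. The window more than doubles in at most $\log_2W_{\kappa+nR}$ of them. Lemma 5 applies to all the others, so

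$$P(J\ge\kappa+nR)\le2^{-n}W_{\kappa+nR}.$$

Fix $\eta\in(0,1)$ and put $M=\kappa+\lceil\kappa^\eta\rceil R\le\kappa^{1+\eta+o(1)}$. The windows are polynomially bounded, so the last inequality gives $E[W_J;\,J\ge M]=o(1)$. Therefore

$$E[W_J]\le\kappa^{\beta(1-\eta)+o(1)}+\kappa^{\beta(1+\eta)+o(1)}P(J>\kappa^{1-\eta})+o(1).$$

Comparing with (13) gives $P(J>\kappa^{1-\eta})\ge\kappa^{-\beta\eta-o(1)}$. By (2),

$$S=\frac G{E[J+1]}\le\kappa^{-1+(1+\beta)\eta+o(1)}.$$

Since $\eta$ is arbitrary, $S_N\le N^{-1/\beta+o(1)}\le N^{-\alpha/(1-\alpha)+o(1)}$.

*Case $\beta=0$.* Put $z=\alpha/(1-\alpha)$ and $k=\lceil N^{2z}\rceil$. Then $W_k=N^{o(1)}$. For large $N$ and all $j>k$, we have $\delta_j\le W_j/j\le N^{-z}$. So (7) and (2) give

$$NI\le SW_k+2N^{1-z}.$$

If $I\ge4N^{-z}$, this and (4) imply $N/2\le5zW_k\ln N$, which is false for large $N$. Hence $I<4N^{-z}$, and (4) gives $S_N\le N^{-z+o(1)}$. ∎
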